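# Breeding Random Walks: How Far Failures Alone Can Steer Resilient Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider decentralized learning by several random walks (RWs) on a graph, where lost RWs are replaced by forking surviving ones. A fork copies the model, so whoever decides which RWs are lost can select among the models. We ask how far the survivors can be steered by nodes that can only delete incoming RWs. For an idealized regulator that forks uniformly chosen RWs, we give the exact answer in the limit of many RWs. The nodes can impose on all survivors any positive visit frequencies whose large-deviation cost is below the cost of avoiding these nodes, and none whose cost is above it. Non-uniform forking changes this threshold by at most the ratio of the forking probabilities. On regular expanders with $n$ nodes, one node can thereby shift a learned mean by order $1/\sqrt n$, with a sharp constant and a number of RWs independent of $n$. We also attack the decentralized algorithms DecAFork and DecAFork+ directly, and show that they can be biased by failures whose law is exactly that of independent failures.

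## I. Introduction

In RW-based learning, a token carries a model through a graph, and each visited node trains it on local data. Losing the token loses the model. Egger et al. [1] therefore run about $Z_0$ RWs and let the nodes fork an RW when they estimate that too few remain. Their algorithms, DecAFork and DecAFork+, are designed without assumptions on the failures. They remark that, as long as one RW stays active, learning proceeds as with a single RW that never fails.

Chen et al. [2]–[4] study a "Pac-Man" node, which deletes each incoming RW independently with a fixed probability. In [2], [3], they analyze the resulting bias, which reweights the loss by a quasi-stationary distribution. On the complete graph, this changes the weights of the nodes by $O(1/n)$ in total variation. These failures do not depend on what an RW carries.

Self-regulation, however, supplies two ingredients of evolution: the models vary at random, and forks inherit the variation. Arbitrary failures can supply the third, selection. This leads to the question: *which behavior can be imposed on the surviving RWs merely by choosing which RWs fail?* To isolate this effect, we restrict the adversary as follows.

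**Restriction 1:** A Byzantine node may delete an RW only at the moment it arrives.

**Restriction 2:** It never alters or creates a token, and never influences where a token goes next.

Every update in every surviving model is thus an honest update.

Bias by selection is familiar from aborted coin flips [5] and from attacks that reorder or filter valid training data [6], [7]. Killing and cloning are also used to sample rare trajectories [8], [9]. The closest mathematical precedent is the branching random walk in which only the rightmost particles are kept [10]. There, the selector ranks and culls the whole population, whereas our main attack sees and deletes only the RWs that happen to reach it. Replacing every RW that hits a fixed set by a copy of a uniformly chosen survivor gives the Fleming–Viot system [11], whose surviving lineage is studied in [12]. We adapt the martingale used for that system in [13], [14]. To our knowledge, the behaviors attainable by selective deletion at a fixed set of nodes have not been determined before.

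*Contributions:* We introduce an attack, termed Breeder, and prove a matching converse for uniform forking (Theorem 1). We derive the sharp influence of one node on regular expanders (Theorem 2). Both results assume an idealized regulator and extend, with explicit factors, to non-uniform forking. We then remove the idealization at the price of weaker bounds. An eavesdropping node achieves the order $1/\sqrt n$ against every fork-only algorithm that keeps between two and a fixed number of RWs (Theorem 3). Finally, failures that have exactly the law of independent failures can give training noise a linear drift under algorithms that do not inspect the model (Theorem 4).

## II. System Model

*Graph:* Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ nodes. Let $P$ be the transition matrix of the simple RW, $\pi$ its stationary distribution, and $Q=P-\mathrm{Id}$. We write $\mu(f)=\sum_i\mu_if(i)$ and $\langle f,g\rangle=\pi(fg)$.

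*Random Walks:* Except in Theorem 4, time is continuous, and the RWs jump independently at rate one. The *log* of an RW is the trajectory followed by it and its ancestors since time $0$. Its *profile* $\mu_t(k)$, where $k$ indexes the RW, gives the fraction of $[0,t]$ that the log spends at each node. A *free* RW is one that is subject to no forks or failures. Its profile converges to $\pi$. Sums, maxima and minima over $k$ range over the $Z_t$ active RWs.

*Failures of Random Walks:* A nonempty set $\mathcal B$ of nodes is Byzantine. When an RW jumps to a node of $\mathcal B$, a *deletion rule* decides whether it is deleted. Our converses allow this decision to depend on the entire past. Breeder reads only the log of the arriving RW, which is available, for example, when tokens carry an audit trail against tampering.

**Assumption 1.** The honest nodes induce a connected graph with at least two nodes, and every Byzantine node has an honest neighbor.

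*Forking:* A fork copies the position and the log of an RW. In Theorems 1 and 2, forks are made by a *regulator*, which may see the entire past and know the attack.

**Assumption 2.** There are constants $K,\beta\ge1$ such that:

- $2\le Z_0\le Z_t\le KZ_0$ at all times. In particular, a deletion that leaves $Z_0-1$ RWs is followed at once by a fork. The regulator never terminates RWs.
- At each fork, the regulator chooses probabilities $p_k$ with $\max_kp_k\le\beta\min_kp_k$, and the RW to be copied is drawn according to them.

The case $\beta=1$ is uniform forking. It idealizes DecAFork, which would fork all RWs with equal probability if all nodes held the same estimate of $Z_t$. DecAFork itself does not satisfy Assumption 2, and is treated in Section V.

*Cost of a Profile:* For a distribution $\mu$ and $h=\sqrt{\mu/\pi}$, let
$$
I(\mu)=\langle h,-Qh\rangle=\sum_{\{i,j\}\in\mathcal E}\left(\sqrt{\frac{\mu_i}{\deg(i)}}-\sqrt{\frac{\mu_j}{\deg(j)}}\right)^2 .
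$$
This function is continuous and convex, with $I(\pi)=0$. By the Donsker–Varadhan theorem [15], a free RW started at any node satisfies, for every relatively open set $O$ of distributions,
$$
\liminf_{T\to\infty}\frac1T\log\Pr(\mu_T\in O)\ge-\inf_OI. \tag{1}
$$

*Cost of Avoiding $\mathcal B$:* Define
$$
\lambda=\min\{I(\mu):\mu(\mathcal B)=0\}.
$$
By the Rayleigh principle, $1-\lambda\in(0,1)$ is the Perron eigenvalue of $P$ restricted to the honest nodes. Let $\psi$ be its positive eigenvector, extended by zero to $\mathcal B$, and put
$$
\phi=\frac{P\psi}{1-\lambda},\qquad \kappa=\frac{\max\phi}{\min\phi}.
$$
The function $\phi$ equals $\psi$ at honest nodes and is positive everywhere by Assumption 1. Let $\tau_{\mathcal B}$ be the time of the first jump of a free RW $X$ to a node of $\mathcal B$. Since $P\psi-\phi=-\lambda\phi$, the process $e^{\lambda t}\phi(X_t)\mathbf 1\{\tau_{\mathcal B}>t\}$ is a martingale. Hence, from every starting node,
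$$
\Pr(\tau_{\mathcal B}>T)\le\kappa e^{-\lambda T}. \tag{2}
$$

A deletion rule *enforces* $\mu$ if $\max_k\|\mu_t(k)-\mu\|\to0$ almost surely, where $\|\cdot\|$ is the Euclidean norm. Our objective is to find the enforceable profiles.

## III. Main Results: Breeder and Its Limits

### A. Blind Deletion: A Baseline Attack

The simplest attack deletes every arrival. For one Byzantine node in the complete graph, the quasi-stationary distribution is then uniform on the honest nodes. The attacker has only removed its own data. The surviving lineages have nevertheless done something exponentially unlikely, since they have avoided $\mathcal B$ at cost $\lambda$ per unit time. Breeder offers them a slightly cheaper way to survive.

### B. Breeder: Steering by Selective Deletion

Divide time into *blocks* of length $T$, and group these into *epochs* of $\ell=\lceil\sqrt{Z_0}\rceil$ blocks. A *$q$-test* marks each completed block of a log as passed or failed, using the log up to the end of that block. We require that a free RW pass the next block with probability at least $q$, whatever its log so far.

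> **Breeder:** Run by a node of $\mathcal B$ on the arrival of RW $k$
>
> **Require:** $T$, $\ell$, a $q$-test, the log of RW $k$
>
> **if** the log fails a completed block of the current epoch **then** delete RW $k$
>
> **else** process and forward RW $k$ honestly

The Byzantine nodes need no memory and no communication.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(a) Let $C=120\beta K\kappa^2\log(4K^2\kappa)$ and $Z_0\ge C$. For every deletion rule, almost surely, every limit point $\mu$ of the profiles of active RWs as $t\to\infty$ satisfies
$$
I(\mu)\le\beta\lambda\,(1+C/Z_0).
$$

(b) Let $\mu$ have full support and $I(\mu)<\lambda/\beta$. For all sufficiently large $Z_0$, Breeder with a suitable test enforces $\mu$ against every regulator with parameters $K,\beta$.

By convexity, the profiles in (b) are dense in $\{I\le\lambda/\beta\}$. Thus, for uniform forking, the set of enforceable profiles converges in Hausdorff distance, as $Z_0\to\infty$, to
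$$
\{\mu:I(\mu)\le\lambda\}.
$$
The location of the attacker enters this set only through the number $\lambda$. In particular, the attacker can suppress any set of nodes that is easier to avoid than itself, however far away that set lies.

**Corollary 1.** Let $\beta=1$. For $\mathcal A\subsetneq\mathcal V$, put $\lambda_{\mathcal A}=\min\{I(\mu):\mu(\mathcal A)=0\}$. If $\lambda_{\mathcal A}<\lambda$, then for every $\varepsilon>0$ and all large $Z_0$, Breeder enforces a profile with $\mu(\mathcal A)\le\varepsilon$. If $\lambda_{\mathcal A}>\lambda$, then $\mu(\mathcal A)$ is bounded away from zero over all enforceable $\mu$ and all large $Z_0$.

*Proof.* For the first claim, mix a minimizer for $\lambda_{\mathcal A}$ with a small multiple of $\pi$ and apply Theorem 1(b). The second follows from Theorem 1(a) and compactness. ∎

### C. The Influence of a Single Node

Let node $i$ hold a number $f(i)$ and the loss $\frac12(w-f(i))^2$. Gradient descent along the RW with step size $1/t$ gives the model
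$$
w_t(k)=\frac1t\int_0^tf(X_s(k))\,ds,
$$
where $X(k)$ is the log. For a free RW, this converges to $\pi(f)$.

**Assumption 3.** The graph is regular, $Q$ has spectral gap at least $\gamma>0$, and $\mathcal B=\{b\}$. The data satisfy $|f|\le1$, $\pi(f)=0$ and $\pi(f^2)\ge\gamma$.

Let $\sigma_f^2=2\langle f,(-Q)^{-1}f\rangle\in[\gamma,2/\gamma]$ be the asymptotic variance. Lemma 2 below shows that $\lambda=\Theta(1/n)$.

**Theorem 2.** For every $\varepsilon\in(0,1)$, there are $Z^*$ and $n^*$, depending only on $\varepsilon,\gamma,K,\beta$, such that the following holds under Assumptions 1–3 when $Z_0\ge Z^*$ and $n\ge n^*$. Every deletion rule satisfies, almost surely,
$$
\limsup_{t\to\infty}\max_k|w_t(k)|\le(1+\varepsilon)\,\sigma_f\sqrt{2\beta\lambda},
$$
and Breeder with a suitable test achieves, almost surely,
$$
\liminf_{t\to\infty}\min_kw_t(k)\ge(1-\varepsilon)\,\sigma_f\sqrt{2\lambda/\beta}.
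$$

The test in this theorem needs only checkpoints of the model taken every $\Theta(n)$ time units.

For an exact example, split the complete graph into two equal halves and let $\beta=1$. Here $\lambda=1/(n-1)$. The profile with values $(1\pm x)/n$ on the two halves has cost below $\lambda$ exactly when $|x|<2\sqrt{n-1}/n$. For $n=100$ and large $Z_0$, one node can therefore raise the share of either half from $50\%$ to $59.9\%$. The baseline gives $50/99\approx50.5\%$.

## IV. Analyzing Breeder: Conforming vs. Avoiding

We first track sums over the population (Lemma 1). We then show that the RWs that avoid $\mathcal B$ limit the forking rate (Proposition 1), and that RWs that pass a sufficiently easy test displace all others (Proposition 2). Assumptions 1 and 2 hold throughout. The longer proofs are in the appendix.

### A. On the Sum of Scores

A *score* $u_t$ is a nonnegative càdlàg function of the log up to time $t$ that is bounded on bounded time intervals and is a martingale along a free RW. Define
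$$
U_t=\frac1{Z_0}\sum_ku_t(k),\qquad G_t=\prod_{\text{forks up to }t}\Big(1+\min_kp_k\Big),\qquad v=\frac{2\beta K}{Z_0}.
$$
The factor $G_t$ measures the growth granted to the least favored RWs.

**Lemma 1.** For every deletion rule and every score:

(a) $G_t^{-\beta}U_t$ is a supermartingale.

(b) Suppose that $u\le1$ and that every deleted RW has score zero when it is deleted. Then there are martingales $M^\pm$, starting at zero and satisfying $\mathbb E[(M_t^\pm)^2]\le v$, such that
$$
G_t^{-\beta}U_t\le U_0+M_t^+,\qquad G_t^{-1}U_t\ge U_0+M_t^- .
$$

Both statements also hold from any finite stopping time on, conditionally on the past, with $G$ divided by its value at that time.

### B. A Bound on Every Deletion Rule

The RWs that avoid $\mathcal B$ cannot be deleted, and they are depleted only at rate $\lambda$. Faster forking would make them overflow the population, which limits what any lineage can achieve.

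**Proposition 1.** If $Z_0\ge C$, then for every deletion rule and every score, almost surely,
$$
\limsup_{t\to\infty}\frac1t\log\max_ku_t(k)\le\beta\lambda\,(1+C/Z_0).
$$

*Proof of Theorem 1(a).* For $g:\mathcal V\to(0,\infty)$, the process
$$
u_t=g(X_t)\exp\left(\int_0^t\frac{-Qg}{g}(X_s)\,ds\right)
$$
is a score, and $\log u_t=t\,\mu_t(-Qg/g)+O(1)$. Apply Proposition 1 to all rational-valued $g$. Almost surely, every limit point $\mu$ satisfies $\mu(-Qg/g)\le\beta\lambda(1+C/Z_0)$ for these $g$, and by continuity for all positive $g$. Take $g=\sqrt{\mu/\pi}+\eta$ and let $\eta\downarrow0$. The left side tends to $I(\mu)$. ∎

### C. Every RW Passes Almost Every Test

The next result applies to any test, including tests that do not concern visit frequencies.

**Proposition 2.** Run Breeder with a $q$-test such that
$$
3K\kappa e^{-\lambda T}\le(q/2)^\beta. \tag{3}
$$
There is a constant $C'$, depending only on $q,K,\beta$, such that the following holds almost surely with $\delta=C'\log Z_0/\sqrt{Z_0}$. Every RW active at time $JT$ fails at most
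$$
\delta(J-j)+o(J)
$$
of the blocks $j+1,\dots,J$. The error term is uniform over these RWs and over $0\le j\le J$.

To obtain exact convergence, we let the test correct the deviation that each log has accumulated, as in Blackwell's approachability argument [16].

*Proof of Theorem 1(b).* Choose $\alpha$ with $I(\mu)<\alpha<\lambda/\beta$. Choose $\eta>0$ so that every vector of sum one within distance $2\eta$ of $\mu$ is a distribution of cost less than $\alpha$. Cover this closed ball by finitely many open balls of radius $\eta/2$ centered in it, and apply (1) to each. For large $T$, every starting node and every $\nu$ in the closed ball then satisfy
$$
\Pr(\|\mu_T-\nu\|<\eta)\ge q:=e^{-\alpha T}.
$$
Since $\alpha\beta<\lambda$, we can fix $T$ so large that (3) also holds.

For a given log, let $\Delta_j=j(\mu_{jT}-\mu)$ and $\Delta_0=0$. Let $e_j=\Delta_j/\|\Delta_j\|$, with $e_j=0$ if $\Delta_j=0$. Block $j+1$ is passed if its own profile $\hat\mu$ is within $\eta$ of $\mu-2\eta e_j$. This is a $q$-test.

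We have $\Delta_{j+1}=\Delta_j+\hat\mu-\mu$, so any block increases $\|\Delta_j\|$ by at most $2$. If $\|\Delta_j\|\ge2\eta$ and the block is passed, then
$$
\|\Delta_{j+1}\|\le\|\Delta_j-2\eta e_j\|+\eta=\|\Delta_j\|-\eta .
$$
Take $Z_0$ so large that $(2+\eta)\delta\le\eta$. Let $j\le J$ be the last index with $\|\Delta_j\|<2\eta$. If $j<J$, Proposition 2 applied to the blocks $j+2,\dots,J$ gives
$$
\|\Delta_J\|\le2\eta+2+\big((2+\eta)\delta-\eta\big)(J-j-1)+o(J).
$$
In either case $\|\Delta_J\|=o(J)$, uniformly over the active RWs. Between block boundaries, profiles change by $O(1/J)$. ∎

### D. On Regular Expanders

Theorem 2 follows from Propositions 1 and 2 once their constants are controlled uniformly in $n$. The following lemma provides this control.

**Lemma 2.** Under Assumptions 1 and 3, for $n$ large in terms of $\gamma$, we have $\gamma/(2n)\le\lambda\le2/n$ and $\kappa\le\kappa_*$, where $\kappa_*$ depends only on $\gamma$. Moreover, fix $L>0$ and $\theta\in\mathbb R$, and for a free RW put
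$$
T=\frac L\lambda,\qquad \xi=\frac1{\sigma_f\sqrt T}\int_0^Tf(X_s)\,ds .
$$
Then $\mathbb E[e^{\theta\xi}]\to e^{\theta^2/2}$ as $n\to\infty$, uniformly over the graph, $b$, $f$ and the starting node.

In particular, $\xi$ converges to a standard Gaussian in distribution and in second moment, with the same uniformity.

## V. Attacking DecAFork and DecAFork+

We now drop Assumption 2.

### A. One Node Against Any Fork-Only Algorithm

Consider any algorithm that never terminates RWs and forks finitely often in finite time. This includes DecAFork run with our Poisson step times, as well as centralized algorithms that know the attack. Here the Byzantine node may read the logs of all RWs, and the conclusion concerns the most biased model.

**Theorem 3.** Under Assumptions 1 and 3, there are $c>0$ and $n^*$, depending only on $\gamma$, such that for $n\ge n^*$ some deletion rule has the following property. It never deletes the last RW, and for every fork-only algorithm and every integer $\bar Z\ge2$, almost surely,
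$$
\liminf_{t\to\infty}\max_kw_t(k)\ge\frac{c\,\alpha\,2^{-\bar Z}}{\sqrt n},
\qquad\text{where}\quad
\alpha=\liminf_{t\to\infty}\frac1t\int_0^t\mathbf 1\{2\le Z_s\le\bar Z\}\,ds .
$$

The rule plays a knockout tournament on the family tree of the RWs, deleting the lower of two siblings.

### B. Failures That Look Independent

We turn to the discrete-time model of [1], in which each RW fails with probability $p_f$ per step. In each step, an RW moves, adds independent $\mathcal N(0,\sigma^2)$ noise to its update, and may then fail. Afterwards, the algorithm forks or terminates RWs. The noise can represent one coordinate of gradient noise or of noise added for privacy.

Let $W_t(k)$ be the total noise along the lineage of RW $k$. In mean estimation, it contributes $W_t(k)/t$ to the model. Let $F_t(k)$ be the number of forks on that lineage, counting each fork for both copies. The *control history* $\mathcal C_t$ consists of all trajectories, forks, terminations and failures up to time $t$. An algorithm is *oblivious* if it uses only the control history and its own randomness. DecAFork and DecAFork+ are oblivious.

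**Theorem 4.** For every $p_f\in(0,1)$, there is a randomized failure rule, reading only the noise that an RW has gathered since its last fork, such that for every graph and every oblivious algorithm:

(a) The control history has exactly the same law as under independent failures with probability $p_f$.

(b) Every RW $k$ active at time $t$ satisfies $\operatorname{Var}(W_t(k)\mid\mathcal C_t)\le\sigma^2t$ and
$$
\mathbb E[W_t(k)\mid\mathcal C_t]\ge\frac{\sigma t}{3}\min\left\{\sqrt{p_f},\;p_f\sqrt{\frac{t}{F_t(k)+1}}\right\}.
$$

Thus no statistic of return times, failures or $Z_t$ can reveal the attack.

For a fork-only algorithm, the number of forks is $Z_t-Z_0$ plus the number of failures. Suppose that $t\ge1/p_f$ and that the population stays at most $\bar Z$ until time $t$. By a Chernoff bound, $F_t(k)+1\le3\bar Zp_ft$ outside an event of probability $e^{-\bar Zp_ft/3}$. For every active RW, $W_t(k)/t$ then has conditional mean at least
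$$
\frac\sigma6\sqrt{p_f/\bar Z},
$$
while its conditional standard deviation is at most $\sigma/\sqrt t$.

For fixed $\bar Z$, the order $\sqrt{p_f}$ is optimal. Indeed, under any failure rule, $\sum_k2^{-F_t(k)}\exp(\theta W_t(k)-\theta^2\sigma^2t/2)$ is a supermartingale. Take $\theta=2\sqrt{F/t}/\sigma$. By Markov's inequality, the probability that some RW with $F_t(k)\le F$ has $W_t(k)\ge2\sigma\sqrt{Ft}$ is at most $Z_0e^{-F}$. Now set $F=3\bar Zp_ft$.

## VI. Conclusion

Replacing lost RWs by copies of survivors lets failures act as selection. For uniform forking and many RWs, the profiles that deleting nodes can enforce converge to those that cost no more than avoiding these nodes. On regular expanders, this gives one node an influence of order $1/\sqrt n$. A stable number of RWs therefore does not certify that the survivors behave like free RWs.

Our sharp results concern the regulator of Assumption 2 and require a large $Z_0$, which we have not optimized. The exact enforceable set under DecAFork's own estimator remains open. It would also be interesting to know whether the gap to the limiting set is of order $1/\log^2Z_0$, as for the speed in [10], and how many deliberate terminations are needed to cancel the bias.

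## Appendix

We prove Lemma 1, Propositions 1 and 2, Lemma 2, and Theorems 2–4.

### Proof of Lemma 1

Let $a\in\{1,\beta\}$. The process $G_t^{-a}U_t$ changes in three ways.

*Motion* contributes $Z_0^{-1}\sum_k\int G_{s-}^{-a}\,du_s(k)$, with each integral taken over the lifetime of RW $k$. This is a martingale. Integrability holds because the number of jumps up to time $t$ is dominated by a Poisson variable, and the number of forks exceeds it by at most $KZ_0$.

*A deletion* contributes a nonpositive amount, which is zero in case (b).

*A fork* with $p=\min_kp_k$ multiplies $G$ by $1+p$. It multiplies $U$, in conditional mean, by a factor between $1+p$ and $1+\beta p\le(1+p)^\beta$. Its contribution therefore has nonnegative conditional mean if $a=1$, and nonpositive conditional mean if $a=\beta$.

This proves (a). For (b), let $M^-$ and $M^+$ be the motion term plus the centered fork contributions, for $a=1$ and $a=\beta$, respectively. The two inequalities follow, and it remains to bound the second moments. Different RWs never jump simultaneously, and each fork term is centered given everything before it. All these terms are thus orthogonal.

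Write $[u]$ for the quadratic variation, so that $u^2-[u]$ is a martingale along a free RW. The same decomposition, applied to $u^2$ with $a=1$, gives
$$
\frac1{Z_0}\mathbb E\sum_k\int_0^tG_{s-}^{-1}\,d[u(k)]_s\le\mathbb E\Big[\frac{G_t^{-1}}{Z_0}\sum_ku_t(k)^2\Big]\le K .
$$
Since $G^{-2a}\le G^{-1}$, motion contributes at most $K/Z_0$ to the second moment.

Every fork has $p\ge1/(\beta KZ_0)$. Its centered contribution has absolute value at most $G^{-1}/Z_0$, with $G$ evaluated after the fork. Forks therefore contribute at most
$$
\frac1{Z_0^2}\sum_{j\ge1}\Big(1+\frac1{\beta KZ_0}\Big)^{-j}=\frac{\beta K}{Z_0}.
$$
The total is at most $v$. The argument uses only Assumption 2, so it applies from any finite stopping time. ∎

### Proof of Proposition 1

By Lemma 1(a), $G_t^{-\beta}U_t$ is almost surely bounded. It suffices to prove
$$
\limsup_{t\to\infty}t^{-1}\log G_t\le\lambda(1+C/Z_0). \tag{4}
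$$
Scale $\phi$ so that $\max\phi=1$, and define
$$
Y_t=e^{\lambda t}G_t^{-1}\,\frac1{Z_0}\sum_k\phi(X_t(k)).
$$
The normalized sum lies in $[1/\kappa,K]$. At any single instant there is at most one deletion, so the forks at that instant multiply $G$ by at most $KZ_0/(Z_0-1)\le2K$. Hence $Y$ drops by at most a factor $2K^2\kappa$ at any instant.

We divide time into consecutive windows. For a window starting at $\tau$, use the score
$$
u_t=e^{\lambda t-1}\phi(X_{\tau+t})\,\mathbf 1\{\text{no jump to }\mathcal B\text{ in }(\tau,\tau+t]\},\qquad0\le t\le1/\lambda .
$$
It satisfies the conditions of Lemma 1(b), and $U_0\ge1/(e\kappa)$. With $R_t=M_t^-/U_0$ and $v'=e^2\kappa^2v$, we get
$$
Y_{\tau+t}/Y_\tau\ge1+R_t,\qquad\mathbb E[R_t^2]\le v' .
$$
End the window when $R_t\le-1/2$ or when $t=1/\lambda$, whichever comes first. Since $Z_0\ge C$, it ends early with conditional probability at most $4v'\le1/2$.

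Let $R$ and $y$ be the values of $R_t$ and $Y_{\tau+t}/Y_\tau$ at the end of the window, and put $A=\log(4K^2\kappa)>1$. Before the end, the ratio is at least $1/2$. Hence
$$
\max\{1+R,e^{-A}\}\le y\le eK\kappa .
$$
For $R\ge-1/2$, we have $-\log(1+R)\le-R+R^2$. For $R<-1/2$, we have $A\le4AR^2$. In both cases $-\log y\le-R+4AR^2$, so $-\log y$ has conditional mean at most $4Av'$.

Apply the strong law for bounded martingale differences to the window lengths and to the values $\log y$. At most $(2\lambda+o(1))t$ windows start before time $t$, and
$$
\limsup_{t\to\infty}-t^{-1}\log Y_t\le8Av'\lambda\le\lambda C/Z_0 .
$$
Since $G_t\le Ke^{\lambda t}/Y_t$, this proves (4). ∎

### Proof of Proposition 2

Put $c_*=(q/2)^\beta/3$ and $s=\kappa e^{-\lambda T}$, so that (3) reads $Ks\le c_*$. Consider one epoch, conditionally on the past, and number its block boundaries $0,\dots,\ell$. Call an RW *clean at $j$* if it passes the first $j$ blocks of the epoch. During block $j+1$, Breeder deletes exactly the arrivals that are not clean at $j$.

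Let $c_jZ_0$ be the number of clean RWs at boundary $j$, so that $c_0\ge1$. Let $g_j$ be the factor by which $G$ grows in block $j+1$.

*Step 1: Clean RWs persist.* We apply Lemma 1(b) to two scores in block $j+1$. The first is the conditional probability of being clean at $j+1$. The second is the conditional probability of being clean at $j$ or making no jump to $\mathcal B$ in the block. Both vanish on deleted RWs, and the second equals one for every RW active at the end of the block. Using (2), we obtain
$$
c_{j+1}/g_j\ge qc_j+M^-,\qquad g_j^{-\beta}\le c_j+Ks+M^+ .
$$
Call the block *typical* if $M^-\ge-qc_*/2$ and $M^+\le c_*$. By Chebyshev's inequality, it is atypical with conditional probability at most $5v/(qc_*)^2$.

If the block is typical and $c_j\ge c_*$, then
$$
c_{j+1}\ge(q/2)g_jc_j,\qquad g_j\ge(3c_j)^{-1/\beta}. \tag{5}
$$
Together these give $c_{j+1}\ge c_*^{1/\beta}c_j^{1-1/\beta}\ge c_*$. Thus, on the event $\mathcal T$ that all blocks of the epoch are typical, $c_j\ge c_*$ and (5) hold throughout.

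*Step 2: The other lineages die out.* Let
$$
m=\big\lceil\log_3\big(KZ_0^2(K/c_*)^\beta\big)\big\rceil .
$$
If $m\ge\ell$, the value of $\delta$ chosen below exceeds one and there is nothing to prove. Otherwise, put $\Gamma=g_{\ell-m}\cdots g_{\ell-1}$. Let $D$ count the RWs active at the end of the epoch that are not clean at $\ell-m$. Their logs contain no jump to $\mathcal B$ in the last $m$ blocks. Lemma 1(a), applied to the conditional probability of this avoidance, gives
$$
\mathbb E[D\,\Gamma^{-\beta}]\le KZ_0s^m\le KZ_0c_*^m .
$$
On $\mathcal T$, (5) gives $K\ge c_\ell\ge(q/2)^m\Gamma c_*$, that is, $\Gamma^\beta\le(K/c_*)^\beta(3c_*)^{-m}$. By Markov's inequality,
$$
\Pr(D\ge1,\ \mathcal T)\le KZ_0(K/c_*)^\beta3^{-m}\le1/Z_0 .
$$

*Step 3: Summing over epochs.* Call an epoch *unsuccessful* if $D\ge1$. Given the past, this has probability at most
$$
r=\frac{5\ell v}{(qc_*)^2}+\frac1{Z_0}.
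$$
Every RW active after a successful epoch fails at most $m$ blocks of that epoch. By the strong law for bounded martingale differences, any $e$ consecutive epochs among the first $E$ include at most $re+o(E)$ unsuccessful ones, uniformly over their position.

The blocks $j+1,\dots,J$ consist of complete epochs and at most $2\ell$ other blocks. The claim follows with $\delta=m/\ell+r$, which is at most $C'\log Z_0/\sqrt{Z_0}$. ∎

### Proof of Lemma 2

The uniform profile on the honest nodes gives $\lambda\le1/(n-1)\le2/n$. Normalize $\pi(\psi^2)=1$. The Poincaré inequality yields
$$
\sum_i(\psi(i)-\pi(\psi))^2\le n\lambda/\gamma\le2/\gamma. \tag{6}
$$
Thus $\pi(\psi)\ge3/4$ for large $n$, and the term $i=b$ gives $\lambda\ge\gamma/(2n)$. Also $\max\phi\le2\max\psi\le2(1+\sqrt{2/\gamma})$.

Call a node *low* if $\psi<1/2$ there. By (6), at most $r=32/\gamma$ nodes are low. Let $d$ be the degree. If $d\ge2r$, then $\phi\ge P\psi\ge1/4$ everywhere. Otherwise, by Assumption 1, every node reaches a node that is not low in at most $r$ steps, each step going to an honest node. Since $\phi(i)\ge\phi(j)/d$ for every honest neighbor $j$ of $i$, we get $\min\phi\ge(2r)^{-r}/2$. This bounds $\kappa$.

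Put $a=\theta/(\sigma_f\sqrt T)=O(n^{-1/2})$. We use the second-order perturbation expansion of an isolated simple eigenvalue [19]. The self-adjoint operator $Q+a\operatorname{diag}(f)$ has top eigenvalue
$$
a\pi(f)+a^2\langle f,(-Q)^{-1}f\rangle+O(|a|^3)=a^2\sigma_f^2/2+O(|a|^3),
$$
with unit eigenvector $\mathbf 1+O(|a|)$ in $L^2(\pi)$. The constants depend only on $\gamma$. For a stationary start, the Feynman–Kac formula gives
$$
\mathbb E_\pi[e^{\theta\xi}]=\langle\mathbf 1,e^{T(Q+a\operatorname{diag}(f))}\mathbf 1\rangle\to e^{\theta^2/2}.
$$
From any starting node, the density of $X_t$ with respect to $\pi$ is within $ne^{-\gamma t}$ of one. This is at most $1/n$ at $t_0=2\gamma^{-1}\log n$. Shifting the integration interval by $t_0$ changes $\theta\xi$ by at most $2|a|t_0=o(1)$, which proves the claim. ∎

### Proof of Theorem 2

Let $T=L/\lambda$, with $L$ fixed below. Let $\xi_j$ be the statistic of Lemma 2 for block $j$, and let $\bar\xi_J$ be the average of $\xi_1,\dots,\xi_J$. Then $w_{JT}=\sigma_f\sqrt{\lambda/L}\,\bar\xi_J$, and it suffices to consider the times $JT$.

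Suppose that a continuous function $h$ satisfies $\mathbb E_i[e^{h(\xi)}]\le A$ for every starting node $i$. The product $\prod_{j\le J}e^{h(\xi_j)}/\mathbb E_{X_{(j-1)T}}[e^{h(\xi)}]$, extended within blocks by conditional expectation, is a score. Proposition 1 gives
$$
\limsup_{J\to\infty}\max_k\frac1J\sum_{j\le J}h(\xi_j(k))\le\log A+\beta L(1+C/Z_0). \tag{7}
$$
By Lemma 2, $C$ is bounded independently of $n$.

For the upper bound, take $h(x)=\pm\sqrt{2\beta L}\,x$. Then $\log A=\beta L+o(1)$ as $n\to\infty$. For large $n$ and $Z_0$, (7) bounds $\limsup\max_k|\bar\xi_J(k)|$ by $(1+\varepsilon)\sqrt{2\beta L}$, as required.

For the lower bound, let a block be passed if $\xi_j\ge z:=(1-\varepsilon/2)\sqrt{2L/\beta}$, and put $q=\frac12\Pr(\mathcal N(0,1)\ge z)$. As $L\to\infty$, we have $\beta\log q\sim-(1-\varepsilon/2)^2L$. We can therefore fix $L$ so that $3K\kappa_*e^{-L}\le(q/2)^\beta$. By Lemma 2, for large $n$ this is a $q$-test satisfying (3).

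It remains to control the loss in failed blocks. For any $\theta>0$,
$$
\xi_j\ge z-(z+\theta)\mathbf 1\{\xi_j<z\}-(-\xi_j-\theta)_+ .
$$
For $h(x)=\theta(-x-\theta)_+$ and large $n$, Lemma 2 gives $\mathbb E_i[e^{h(\xi)}]\le1+e^{-\theta^2}\mathbb E_i[e^{-\theta\xi}]\le2$. Proposition 2 and (7) now yield
$$
\liminf_{J\to\infty}\min_k\bar\xi_J(k)\ge z-(z+\theta)\delta-\frac{\log2+2\beta L}{\theta}.
$$
Choose $\theta$, and then $Z^*$, so that each subtracted term is at most $(\varepsilon/4)\sqrt{2L/\beta}$. Neither choice depends on $n$. ∎

### Proof of Theorem 3

Let $T=\log(2\kappa_*)/\lambda$ and $h=\sigma_f\sqrt T$. Let $g=(-Q)^{-1}f=\int_0^\infty e^{tQ}f\,dt$, so that $|g|\le\int_0^\infty\min\{1,ne^{-\gamma t}\}\,dt=O(\log n)$. Along a free RW, $S_t=tw_t+g(X_t)$ is a martingale.

Arrange the active RWs as the leaves of a full binary tree, initially in an arbitrary way. A fork replaces a leaf by two sibling leaves. Node $b$ deletes an arriving RW $k$ if and only if its sibling is a leaf $k'$ with $S_t(k')-S_t(k)\ge h$. The pair is then replaced by the single leaf $k'$.

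Consider the weighted average
$$
\Psi_t=\sum_k2^{-\operatorname{depth}(k)}S_t(k).
$$
Forks leave it unchanged. Motion contributes a martingale whose predictable quadratic variation grows at most linearly, so this contribution is almost surely $o(t)$. Every deletion increases $\Psi$. If at most $\bar Z+1$ RWs are present, the increase is at least $2^{-\bar Z}h$.

To count deletions, consider two independent free RWs with $D=S(k')-S(k)$ and $D_0\ge0$. By Lemma 2 and $|g|=o(h)$, for large $n$ we have $D_T\ge5h$ with probability at least an absolute constant $c_1>0$. Given the past at time $T$, Doob's inequality bounds the probability that $D$ moves by $4h$ during $[T,2T]$ by $(2+o(1))/16\le1/4$. By (2), RW $k$ jumps to $b$ in this interval with probability at least $1/2$. Thus, with probability at least $c_1/4$, RW $k$ arrives at $b$ by time $2T$ while $D\ge h$.

Now open successive disjoint windows of length $2T$, each at the first available time at which $2\le Z_t\le\bar Z$. At least $(\alpha-o(1))t/(2T)$ windows open before time $t$. At each opening, the tree has two sibling leaves, and they move freely until the next fork or deletion. Hence, with conditional probability at least $c_1/4$, the window contains a fork or a deletion made while at most $\bar Z$ RWs are present.

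Between two forks that raise the population from $z$ to $z+1$, a deletion must lower it from $z+1$ to $z$. By the martingale strong law, at least $(c_1\alpha/16-o(1))t/T$ deletions therefore occur by time $t$ with at most $\bar Z+1$ RWs present. Consequently,
$$
\liminf_{t\to\infty}\frac{\Psi_t}{t}\ge\frac{c_1\alpha}{16}\,2^{-\bar Z}\,\frac hT .
$$
Finally, $\max_kS_t(k)\ge\Psi_t$, and $h/T=\sigma_f/\sqrt T$ is at least a constant multiple of $n^{-1/2}$ by Lemma 2. ∎

### Proof of Theorem 4

By scaling, let $\sigma=1$. Put $\rho=-\log(1-p_f)\ge p_f$ and $\nu=\sqrt{2\rho}$. We use a quasi-stationary distribution of Brownian motion with drift [17]. Starting from such a distribution to prescribe the law of a hitting time is an idea used in [18].

Let $B$ be a standard Brownian motion, and let $A$ be independent of it with density $\nu^2xe^{-\nu x}$ on $(0,\infty)$. Define $\tau=\inf\{s:A+B_s-\nu s=0\}$. By the first-passage formula, $(A,\tau)$ has density
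$$
\nu^2xe^{-\nu x}\frac{x}{\sqrt{2\pi s^3}}e^{-(x-\nu s)^2/(2s)}
=\rho e^{-\rho s}\cdot\sqrt{\frac2\pi}\,\frac{x^2}{s^{3/2}}e^{-x^2/(2s)},
$$
where in this proof $\pi$ denotes the usual constant. The last factor is a probability density in $x$. Thus $\tau$ is exponential with rate $\rho$, and $\mathbb E[A\mid\tau=s]=\sqrt{8s/\pi}$.

*The rule.* Cut the family tree into segments, with both copies starting a new segment at each fork. Give every segment an independent pair $(A,B)$, where the increments of $B$ between integer times are the noise terms of that segment. The adversary realizes this by drawing $A$ and joining the observed noise sums with independent Brownian bridges. The RW fails in step $\lceil\tau\rceil$ of its segment, unless the segment has already ended.

The variables $\lceil\tau\rceil$ are independent and geometric with parameter $p_f$. They are also independent of the routing and of the algorithm's randomness. This proves (a).

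*The mean.* A given control history constrains the variable $\tau$ of each segment separately. Conditionally on $\mathcal C_t$, the segments therefore remain independent. A segment of length $a$ in an active lineage is conditioned exactly on $\tau>a$. Let $m(a)=\mathbb E[B_a\mid\tau>a]$. Optional stopping at $a\wedge\tau$ gives
$$
m(a)=\int_0^a\rho e^{\rho(a-s)}\big(\sqrt{8s/\pi}-\nu s\big)\,ds. \tag{8}
$$
The same integral over $(0,\infty)$ vanishes, because $\mathbb E[A]=2/\nu=\nu\,\mathbb E[\tau]$. Hence
$$
m(a)=\int_0^\infty\rho e^{-\rho s}\big(\nu(a+s)-\sqrt{8(a+s)/\pi}\big)\,ds .
$$
This shows that $m$ is convex. Since $m(0)=0$, the ratio $m(a)/a$ is nondecreasing. For $a\le1/\rho$, the integrand in (8) is nonnegative, so
$$
m(a)\ge\rho a^{3/2}\Big(\tfrac23\sqrt{8/\pi}-\tfrac1{\sqrt2}\Big)\ge\tfrac13\rho a^{3/2}.
$$
Therefore $m(a)/a\ge\frac13\min\{\rho\sqrt a,\sqrt\rho\}$ for all $a>0$. The lineage of RW $k$ consists of $F_t(k)+1$ segments of total length $t$. Jensen's inequality now gives the bound on the mean.

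*The variance.* Given $B_a=y$, the event $\tau>a$ is defined by inequalities that are linear in $A$, $y$ and the Brownian bridge. Both $A$ and the bridge have log-concave laws. Marginals of log-concave functions are log-concave (Prékopa's theorem, see [20]). Applying this on finite time grids and passing to the limit shows that $\Pr(\tau>a\mid B_a=y)$ is log-concave in $y$.

By the Brascamp–Lieb inequality [20], a density proportional to $e^{-y^2/(2a)}$ times a log-concave function has variance at most $a$. Summing over the segments completes (b). ∎
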